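# The Number of Measurements for Real Low-Rank Semidefinite Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to an additive term $O(s\log n)$, the least number of linear measurements that allows recovery of all real $n\times n$ positive semidefinite matrices of rank at most $s$. For all $1\le s\le n/2$, any recovery method needs at least $2s(n-s)-O(s\log n)$ measurements, where the implied constant is absolute. An $s$-semigood transformation with $2s(n-s)+s$ measurements exists, so the bound is sharp up to a relative error $O((\log n)/n)$, uniformly in $s$. We also show that recovering all real $n_1\times n_2$ matrices of rank at most $s$, where $2s\le\min(n_1,n_2)$, needs $2s(n_1+n_2-2s)-O(s\log(n_1+n_2))$ measurements. No arithmetic condition is imposed on the size or the rank. The proof gives the immersion dimension of the Grassmannian of $s$-planes in $\mathbb R^n$ up to $O(s\log n)$ as well.

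**Keywords:** low-rank semidefinite matrix recovery, $s$-semigoodness, minimal measurement number, real Grassmannian, Euler class

## 1 Introduction

Our subject is the recovery of a real positive semidefinite matrix of small rank from linear measurements. Let $\mathbb S^n$ be the space of real symmetric matrices of order $n$, let $\mathcal A:\mathbb S^n\to\mathbb R^m$ be linear, and let $b\in\mathbb R^m$. The recovery problem is

$$\min\ \operatorname{rank}(X)\quad\text{s.t.}\quad \mathcal AX=b,\ X\succeq0, \tag{1}$$

and its usual relaxation is the semidefinite program

$$\min\ \operatorname{tr}(X)\quad\text{s.t.}\quad \mathcal AX=b,\ X\succeq0. \tag{2}$$

The transformation $\mathcal A$ is *$s$-semigood* if each $W\succeq0$ of rank at most $s$ is the only solution of (2) with $b=\mathcal AW$. Kong, Sun and Xiu [14] carried this notion over from sparse nonnegative vectors [11] and characterized it by null space conditions. Their characterization leaves open how small $m$ can be.

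Call $\mathcal A$ *$s$-injective* if it is injective on the positive semidefinite matrices of rank at most $s$. Every method that recovers all these matrices requires this. Let $m_{\rm inj}(n,s)$ and $m_{\rm sg}(n,s)$ be the least $m$ for which an $s$-injective, respectively $s$-semigood, transformation exists. The symmetric matrices of rank at most $2s$ form a variety of dimension $2s(n-s)+s$, so this many generic measurements are $s$-injective. Dimension counting gives no converse, because a real subspace can miss a real variety even when their dimensions add up to far more than that of the ambient space. We prove that the possible saving is always small:

$$2s(n-s)-O(s\log n)\ \le\ m_{\rm inj}(n,s)\ \le\ m_{\rm sg}(n,s)\ \le\ 2s(n-s)+s\qquad(1\le s\le n/2). \tag{3}$$

The first inequality is our main result. It is tied to three problems that have been studied separately.

**Real Phase Retrieval** For $s=1$, the problem is to determine $x\in\mathbb R^n$, up to sign, from the values of $m$ quadratic forms. Wang and Xu [20] obtained lower bounds through nonsingular bilinear maps. The bound $2n-O(\log n)$ for all $n$ follows from Davis's nonimmersion theorem for real projective spaces [4].

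**Recovery of General Real Matrices** Eldar, Needell and Plan [6] showed that $4s(n-s)$ measurements suffice for $n\times n$ matrices of rank at most $s$, and asked whether this is optimal. Xu [21] proved that it is optimal over $\mathbb C$, and over $\mathbb R$ when $n-s$ is a power of two. He also found a real example with fewer measurements. We show that over $\mathbb R$ the count is optimal up to $O(s\log n)$ for all $1\le s\le n/2$.

**Immersions of Grassmannians** The manifold of $s$-planes in $\mathbb R^n$ has dimension $s(n-s)$, so it immerses in $\mathbb R^{2s(n-s)}$. The lower bounds from Stiefel–Whitney classes [9] depend strongly on the position of $n$ between consecutive powers of two. We show that the immersion dimension is always $2s(n-s)-O(s\log n)$.

The closest earlier results on semidefinite recovery concern complex Hermitian matrices. There, Heinosaari, Mazzarella and Wolf [8] and Kech, Vrana and Wolf [13] derived nearly sharp bounds from nonimmersion theorems, and we follow them in passing to a tangent bundle. For real symmetric matrices, Falikman, Friedland and Loewy [7] used the parity of the degree of a determinantal variety, which gives sharp information for special pairs of size and rank.

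Our method combines two older ones. The first is the integrality method of Atiyah and Hirzebruch [2] and Mayer [17], which Walgenbach [19] applied to homogeneous spaces. For even $s$ our argument is of this kind, and we make no priority claim for that case of the immersion bound. The second is the use of Euler classes in Brown–Peterson theory by Astey [1] and Davis [4], which handles $s=1$. For odd $s\ge3$ we use both at once. We work over Drinfeld's ring of level structures [5], eliminate all but one of the $s$ directions by a Hankel determinant, and then prove a form of Davis's estimate that tolerates an arbitrary multiplier of controlled order. To our knowledge, (3) has not been proved before for all $n$ and $s$.

In Section 2, we turn $s$-injectivity into membership in an explicit ideal. In Section 3, we show that this membership forces $m$ to be large. Section 4 contains the recovery theorems, and Section 5 concludes.

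Throughout, logarithms have base 2 and implied constants are absolute. We write $\nu$ for the 2-adic valuation and $\alpha(k)$ for the number of ones in the binary expansion of $k$, so that $\nu(k!)=k-\alpha(k)$. The symbol $\mathbb Z_2$ denotes the 2-adic integers, and $f\sim g$ means that $f$ and $g$ differ by a unit factor.

## 2 The Tangent Property

We first isolate the consequence of $s$-injectivity on which the lower bound rests. The tangent space of the Grassmannian at an $s$-plane $P\subset\mathbb R^n$ is $\operatorname{Hom}(P,P^\perp)$. We regard its elements as $n\times n$ matrices that vanish on $P^\perp$.

**Definition 2.1** *The triple $(n,s,m)$ has the* tangent property *if there are injective linear maps $\phi_P:\operatorname{Hom}(P,P^\perp)\to\mathbb R^m$ depending continuously on the $s$-plane $P\subset\mathbb R^n$.*

By restriction to a smaller Grassmannian, the property passes to $(n',s',m)$ whenever $s'\le s$ and $n'-s'\le n-s$.

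**Lemma 2.2** *If $\mathcal A:\mathbb S^n\to\mathbb R^m$ is $s$-injective, then $(n,s,m)$ has the tangent property.*

**Proof** Let $0\ne f\in\operatorname{Hom}(P,P^\perp)$. The nonzero eigenvalues of $f+f^T$ are the nonzero singular values of $f$ and their negatives. So $f+f^T$ is a difference of two distinct positive semidefinite matrices of rank at most $s$. Hence $\phi_P(f)=\mathcal A(f+f^T)\neq0$. □

We use Morava $E$-theory of height two at the prime 2. Only the following standard facts are needed; see [16] for the existence of the theory and [10, Section 5] for classifying spaces. For a $G$-space $Y$, write $E^*_G(Y)=E^*(EG\times_GY)$.

- **(E1)** $E$ is a 2-periodic, complex-oriented, multiplicative cohomology theory. Its coefficients are $E^0=\mathbb Z_2[[\kappa]]$ in even degrees and zero in odd degrees. Its formal group law $F$ satisfies $[2](x):=x+_Fx=2x+_F\kappa x^2+_Fx^4$.
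- **(E2)** For $G=U(1)^r\times\{\pm1\}^2$, the odd cohomology of $BG$ vanishes and
$$E^0(BG)=E^0[[x_1,\dots,x_r,u,w]]/([2](u),[2](w)).$$
The variables are the Euler classes of the coordinate characters. The Euler class of a product of characters is the $F$-sum of their Euler classes, and Euler classes multiply under direct sums.
- **(E3)** For a complex representation $U$ with unit sphere $S(U)$ and Euler class $e(U)$, the Gysin sequence
$$E^j_G(Y)\xrightarrow{e(U)}E^j_G(Y)\to E^j_G(Y\times S(U))\to E^{j+1}_G(Y)\xrightarrow{e(U)}E^{j+1}_G(Y)$$
is exact. If there is a nowhere zero equivariant map $Y\to U$, then $e(U)=0$ in $E_G^0(Y)$.

By Weierstrass preparation, $[2](x)\sim x\,g(x)$, where $g=x^3+g_2x^2+g_1x+g_0$ and all $g_i\in(2,\kappa)$. Let $D$ be the ring obtained from $E^0$ by adjoining a root $w$ of $g$ and then a root $u$ of $g(x)/(x-w)$. Let $v$ be the third root. The next lemma is a special case of Drinfeld's regularity theorem [5].

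**Lemma 2.3** *$D$ is a complete regular local ring of dimension two and characteristic zero, with residue field $\mathbb F_2$ and maximal ideal $\mathfrak m=(u,w)$. Moreover,*

$$v=u+_Fw\sim w-u,\qquad 2\sim uvw,\qquad [2](x)\sim x(x-u)(x-v)(x-w).$$

**Proof** The ring $D$ is free of rank six over $E^0$, and the roots are nilpotent modulo $(2,\kappa)$. So $D$ is complete local of dimension two, with $\mathfrak m=(2,\kappa,u,v,w)$. Since $[2](x)\equiv2x+\kappa x^2$ modulo $x^3$, we have $(2,\kappa)=(g_0,g_1)$. Vieta's formulas put this ideal in $\mathfrak m^2$, and hence also $u+v+w=-g_2\in\mathfrak m^2$. Nakayama's lemma gives $\mathfrak m=(u,w)$. Thus $D$ is regular, and in particular a domain.

The element $u+_Fw$ is a zero of $[2]$ congruent to $u+w$ modulo $\mathfrak m^2$, so it equals $v$. For every formal group law, $x-_Fx'\sim x-x'$. As $w+_Fw=0$, this gives $v\sim w-u$. Finally, $2\sim g_0=-uvw$. □

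Let $\operatorname{ord}$ be the $\mathfrak m$-adic order. It extends to a discrete valuation of the fraction field of $D$, with $\operatorname{ord}2=3$ and residue field the rational function field $\mathbb F_2(u/w)$. Let $\mathcal O$ be the completed valuation ring.

Write $\iota x$ for the formal inverse of $x$, and put $\tau x=x+_Fw$. The substitutions $\Gamma=\{1,\iota,\tau,\iota\tau\}$ form a group of four distinct automorphisms of $D[[x]]$. Define

$$p=x\cdot\iota x,\qquad \tilde p=p(\tau x),\qquad q=p\tilde p,\qquad t=p+\tilde p,\qquad c=w^2,\qquad q_0=q(u)=u^2v^2 .$$

**Lemma 2.4** *The ring $D[[x]]$ is free over $D[[p]]$ with basis $1,x$. We have $\tilde p,q\in D[[p]]$, and $t=t(q)\in D[[q]]$ with $t(0)=c$. Furthermore,*

$$p(x)-p(x')\sim(x-x')(x-\iota x'),\qquad q(x)-q(x')\sim\prod_{\gamma\in\Gamma}(x-\gamma x'). \tag{4}$$

**Proof** Modulo $\mathfrak m$ we have $p\sim x^2$ and $q\sim x^4$. By Weierstrass division, $D[[x]]$ is free over $D[[p]]$ and over $D[[q]]$, with bases $1,x$ and $1,x,x^2,x^3$. The corresponding extensions of fraction fields have degrees two and four, so they are Galois with groups $\{1,\iota\}$ and $\Gamma$. Since each basis contains $1$, the rings of invariants are $D[[p]]$ and $D[[q]]$. This gives the memberships, and $t(0)=w\cdot\iota w=w^2$. As series in $x$ over the domain $D[[x']]$, the left sides of (4) have Weierstrass degrees two and four and vanish at the indicated distinct points. This proves (4). □

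For variables $x_1,\dots,x_r$, write $p_i,\tilde p_i,q_i$ for the corresponding series. Put $\Delta(q)=\prod_{1\le i<j\le r}(q_i-q_j)^2$ and

$$\Theta=\Delta(q)\prod_{i=1}^r q_i\,(q_i-q_0)^2\,(\tilde p_i-p_i).$$

The tangent property now takes an algebraic form.

**Theorem 2.5** *Let $n=2N$ and $1\le s\le N$, with $s=2r$ or $s=2r+1$. Suppose that $(n,s,m)$ has the tangent property, and put $M=\lceil m/2\rceil+1$. Then, in $D[[p_1,\dots,p_r]]$,*

$$w^M\Theta\in\begin{cases}\big(p_1^N,\dots,p_r^N,\ \prod_i\tilde p_i^N\big),& s=2r,\\[2pt] \big(p_1^N,\dots,p_r^N,\ u^N,\ v^N\prod_i\tilde p_i^N\big),& s=2r+1.\end{cases} \tag{5}$$

**Proof** We treat $s=2r+1$. For $s=2r$, omit $z_0$, $y_0$ and every function involving them.

Let $\Omega$ be the product of spheres whose points consist of unit vectors $z_1,\dots,z_r\in\mathbb C^n$, a unit vector $z_0\in\mathbb R^n$, and one unit vector $(y_1,\dots,y_r,y_0)\in(\mathbb C^n)^r\oplus\mathbb R^n$. Let $(\lambda_1,\dots,\lambda_r,\beta,\eta)\in G$ act by

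$$z_i\mapsto\lambda_iz_i,\qquad z_0\mapsto\beta z_0,\qquad y_i\mapsto\eta\lambda_iy_i,\qquad y_0\mapsto\eta\beta y_0 .$$

The characters $\lambda_i,\beta,\eta$ have Euler classes $x_i,u,w$. We identify $\mathbb R^n$ with $\mathbb C^N$, so that all the spheres are spheres of complex representations.

We apply (E3) to one sphere at a time. The classes $x_1^n,\dots,x_r^n$ form a regular sequence in $E^0(BG)$. After the first $r$ spheres, the cohomology is therefore the quotient by these classes and vanishes in odd degrees. After the sphere of $z_0$, the degree zero cohomology is the further quotient by $u^N$. Exactness for the last sphere shows that

$$\ker\big(E^0(BG)\to E^0_G(\Omega)\big)=\Big(x_1^n,\dots,x_r^n,\ u^N,\ (u+_Fw)^N\prod_i(x_i+_Fw)^n\Big). \tag{6}$$

Consider the following equivariant functions on $\Omega$, where $1\le i,j\le r$. The last column gives the Euler class in $D[[x_1,\dots,x_r]]$, up to a unit.

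| Function | Character | Euler class |
|---|---|---|
| $z_j^Tz_i\ (i\le j)$ | $\lambda_i\lambda_j$ | $x_i-\iota x_j$ |
| $z_j^*z_i\ (i<j)$ | $\lambda_i/\lambda_j$ | $x_i-x_j$ |
| $z_0^Tz_i$ | $\beta\lambda_i$ | $x_i-u$ |
| $z_j^Ty_i$ | $\eta\lambda_i\lambda_j$ | $x_i-\iota\tau x_j$ |
| $z_j^*y_i$ | $\eta\lambda_i/\lambda_j$ | $x_i-\tau x_j$ |
| $z_0^Ty_i$ and $z_i^Ty_0$ | $\eta\beta\lambda_i$ | $x_i-v$ (each) |
| $z_0^Ty_0$ | $\eta$ | $w$ |

Let $\Omega_0$ be their common zero set. On $\Omega_0$, the vectors $\sqrt2\operatorname{Re}z_i$, $\sqrt2\operatorname{Im}z_i$ and $z_0$ form an orthonormal basis of an $s$-plane $P$, and

$$f=\sum_{i=1}^r\operatorname{Re}(y_iz_i^*)+y_0z_0^T\in\operatorname{Hom}(P,P^\perp).$$

Since $fz_i=y_i/2$ and $fz_0=y_0$, we have $f\ne0$. The group fixes $P$ and multiplies $f$ by $\eta$. Thus $\phi_P(f)$ is a nowhere zero equivariant map from $\Omega_0$ to $\mathbb R^m\subset\mathbb C^{\lceil m/2\rceil}$, where $G$ acts by $\eta$. Extend it equivariantly to $\Omega$ by Tietze's theorem and averaging.

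Together with the functions in the table, this extension has no zero on $\Omega$. By (E3), the product of all the Euler classes lies in the ideal (6). We map this relation to $D[[x_1,\dots,x_r]]$ and show that the product divides $w^M\Theta$.

The extension and the last row contribute $w^M$. For $i<j$, each factor $x_i-\gamma x_j$ with $\gamma\in\Gamma$ occurs at most twice, up to units. By (4), these factors together divide $(q_i-q_j)^2$. The factors involving only $x=x_i$ have product

$$[2](x)\,(x-u)(x-v)^2\cdot(x-\tau x)(x-\iota\tau x)\ \sim\ x(x-w)\cdot(x-u)^2(x-v)^3\cdot(\tilde p-p),$$

where we used (4) with $x'=\tau x$. Taking $x'=0$ and $x'=u$ in (4) gives $q\sim x^2(x-w)^2$ and $q-q_0\sim(x-u)^2(x-v)^2$. So the product divides $q(q-q_0)^2(\tilde p-p)$, as required.

Since $x_i^n\sim p_i^N$ and $(\tau x_i)^n\sim\tilde p_i^N$, relation (5) holds in $D[[x_1,\dots,x_r]]$. This ring is free over $D[[p_1,\dots,p_r]]$ with a basis containing $1$. Taking the coefficient of $1$ finishes the proof. □

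## 3 Divisibility Estimates

We now show that (5) is impossible for small $M$. The first lemma eliminates the variables $p_i$. Here $\operatorname{Res}$ denotes the formal residue at the origin in each of the $r$ variables. It is unchanged by an invertible change of each variable.

**Lemma 3.1** *Suppose that (5) holds and $N\ge2r+1$. Then there are a nonzero $\rho\in D$ and an integer $J$ such that*

$$\operatorname{ord}\rho=O(r\log 2N),\qquad J\le M-4r(N-r)+O(r\log 2N),$$

*and*

$$w^J\rho\in\begin{cases}D,&s=2r,\\ v^ND+u^ND[1/w],&s=2r+1.\end{cases} \tag{7}$$

**Proof** For $r=0$ take $\rho=1$ and $J=M$. Let $r\ge1$.

*Step 1: taking residues.* As a series in $p$, $\tilde p$ has constant term $c$. Hence $q$ and $p$ are both coordinates over $D[1/w]$. The $D$-linear map

$$h\mapsto\operatorname{Res}\frac{h\,dp_1\cdots dp_r}{(q_1\cdots q_r)^N}$$

sends $D[[p_1,\dots,p_r]]$ into $D[1/w]$. It annihilates the multiples of each $p_i^N$, and sends the multiples of $\prod_i\tilde p_i^N$ into $D$. So it sends the ideal in (5) into the module in (7).

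Differentiating $q=p(t(q)-p)$ gives $(\tilde p-p)\,dp=(1-pt'(q))\,dq$. For a multi-index $a\in\mathbb Z_{\ge0}^r$, apply the above map to $w^M\Theta\,q^a\prod_ip_i(1-p_it'(q_i))^{-1}$. It follows that $w^MR_a$ lies in the module in (7), where

$$R_a=\operatorname{Res}\ q^a\Delta(q)\prod_ip_i\,q_i^{1-N}(q_i-q_0)^2\,dq_i .$$

*Step 2: rescaling.* Put $q=c^2\xi$ and $\xi_0=q_0/c^2=(uv/w^2)^2\in\mathcal O$. Then $t=cT(\xi)$ with $T\in1+c\xi D[[c\xi]]$. Define $\zeta=\xi/T^2=q/t^2$. The identity $(p/t)(1-p/t)=\zeta$ gives

$$p=cT\zeta C(\zeta),$$

where $C(\zeta)=\sum_jC_j\zeta^j$ is the generating function of the Catalan numbers. Therefore

$$R_a=c^{\,2r^2+7r-2rN+2|a|}S_a,\qquad S_a=\operatorname{Res}\,\xi^a\omega, \tag{8}$$

where

$$\omega=\Delta(\xi)\prod_iT(\xi_i)\,\zeta_iC(\zeta_i)\,\xi_i^{1-N}(\xi_i-\xi_0)^2\,d\xi_i .$$

Each $S_a$ is a polynomial of degree at most $2r$ in $\xi_0$ over $D$. Thus $S_a\in\mathcal O$ and $c^{4r}S_a\in D$. Only finitely many $S_a$ are nonzero.

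*Step 3: comparison with an explicit form.* The series $\zeta(\xi)$ converges at $\xi_0$, and its value $\zeta_0\in\mathcal O$ has the same residue class as $\xi_0$. Consider

$$\omega_0=\Delta(\zeta)\prod_iC(\zeta_i)\,\zeta_i^{2-N}(\zeta_i-\zeta_0)^2\,d\zeta_i .$$

Since $\zeta/\xi\in1+c\xi D[[c\xi]]$, each of

$$T(\xi_i),\qquad \frac{\zeta_i}{\xi_i},\qquad \frac{d\zeta_i}{d\xi_i},\qquad \frac{\zeta_i-\zeta_j}{\xi_i-\xi_j}\quad(0\le j<i\le r)$$

is a unit of $\mathcal O[[c\xi_1,\dots,c\xi_r]]$. So $\omega_0/\omega$ belongs to this ring, and

$$\operatorname{Res}\omega_0=\sum_aU_a\,c^{|a|}S_a\qquad\text{for some }U_a\in\mathcal O. \tag{9}$$

On the other hand, $\operatorname{Res}\omega_0$ is a polynomial in $\zeta_0$ with integer coefficients. Expanding the two Vandermonde determinants in $\Delta(\zeta)$ shows that the coefficient of $\zeta_0^{2r}$ is $r!\,H$, where $H=\det(C_{N-3-i-j})_{0\le i,j<r}$. Put $k=N-2r-1\ge0$. The evaluation of Catalan Hankel determinants (see [15]) is

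$$H=\det(C_{k+i+j})_{0\le i,j<r}=\prod_{i=0}^{r-1}\frac{i!\,(i+r)!\,(2k+2i)!}{(2i)!\,(k+i)!\,(k+i+r)!}.$$

Consequently $\nu(H)=\sum_{i<r}\big(\alpha(k+i+r)-\alpha(i+r)\big)\le r\log2N$.

The residue class of $\zeta_0$ is $(u/w)^2(1+u/w)^2$, which is transcendental over $\mathbb F_2$. Hence an integer polynomial with an odd coefficient takes a unit value at $\zeta_0$. Factoring out the largest common power of two from the coefficients, we obtain

$$\operatorname{ord}\operatorname{Res}\omega_0\le B:=3\nu(r!\,H)=O(r\log2N).$$

By (9), some $a$ satisfies $2|a|+\operatorname{ord}S_a\le B$. Both summands are nonnegative. Take $\rho=c^{4r}S_a$, so that $\operatorname{ord}\rho\le B+8r$. By (8), $w^MR_a=w^J\rho$ with

$$J=M-4r(N-r)+6r+4|a|\le M-4r(N-r)+6r+2B. \qquad\square$$

The second lemma deals with the direction that remains when $s$ is odd. For $\rho=1$ it is an estimate of the type proved by Davis [4]. We need it for an element $\rho$ about which only the order is known.

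**Lemma 3.2** *Let $0\ne\rho\in D$, and put $k=\lceil\log2N\rceil$ and $K=\operatorname{ord}\rho+3k$. Suppose that $N\ge4K$ and $w^J\rho\in v^ND+u^ND[1/w]$. Then $J\ge2N-9K$.*

**Proof** By Lemma 2.3, $2=\epsilon\,uw(w-u)$ for a unit $\epsilon$, which has a cube root by Hensel's lemma. Multiply $u$ and $w$ by this root. The hypothesis is unchanged, we still have $v\sim w-u$, and now

$$D=\mathbb Z_2[[u,w]]/(2-\delta),\qquad\delta=uw(w-u).$$

Indeed, the right side is a regular local ring of dimension two that maps onto $D$.

Lift $\rho$ to a series $\sum_{j\ge\operatorname{ord}\rho}\rho_j$, where $\rho_j$ is a form of degree $j$ in $u,w$ with coefficients in $\{0,1\}$ and the first form is nonzero. We denote the lift by $\rho$ as well. The hypothesis becomes

$$w^J\rho=(w-u)^Nh_1+u^Nh_2+(2-\delta)h_3, \tag{10}$$

with $h_1\in\mathbb Z_2[[u,w]]$ and $h_2,h_3\in\mathbb Z_2[[u,w]][1/w]$.

Let $Q$ be a power of two with $K<Q\le2K$, and let $N'$ be the largest multiple of $Q$ not exceeding $N-Q$. Then $N'\ge Q$ and $N'>N-2Q$. The form $\delta^k\rho_{K-3k}$ has degree $K$ and is nonzero modulo 2. Choose $a_0$ such that its coefficient of $u^{a_0}w^{K-a_0}$ is odd, and put $N''=N'+a_0+1\le N$.

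Suppose that $J\le N'+N''-K-2$. After multiplying (10) by a power of $w$, we may assume equality. Define

$$\Lambda(h)=\text{coefficient of }u^{-1}w^{-1}\text{ in }\ \frac{h}{u^{N''}(w-u)^{N'}(2-\delta)},$$

using the expansions $(w-u)^{-1}=\sum_ju^jw^{-j-1}$ and $(2-\delta)^{-1}=\sum_l2^{-l-1}\delta^l$. Both converge $u$-adically. The first term on the right of (10) produces no negative power of $w$, and the second produces no negative power of $u$. The third produces coefficients in $\mathbb Z_2$. Hence

$$\Lambda(w^J\rho)\in\mathbb Z_2. \tag{11}$$

We compute this number directly. By homogeneity, only the degree $K$ part of $\rho/(2-\delta)$ contributes. This part is

$$\sum_{l=0}^k2^{-l-1}\delta^l\rho_{K-3l}. \tag{12}$$

A monomial $u^aw^{K-a}$ in (12) contributes with weight $b_{a_0-a}$, where

$$b_d=\binom{2N'-1+d}{N'-1}.$$

For $0<d<Q$,

$$\frac{b_d}{b_0}=\frac{2N'(2N'+1)\cdots(2N'+d-1)}{(N'+1)\cdots(N'+d)},\qquad \frac{b_{-d}}{b_0}=\frac{N'(N'-1)\cdots(N'-d+1)}{(2N'-1)\cdots(2N'-d)}.$$

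Because $Q$ divides $N'$, these ratios have valuations $\nu(2N')-\nu(d)$ and $\nu(N')-\nu(d)$, both positive. Thus $b_0$ has strictly smaller valuation than every other weight that occurs.

By the choice of $a_0$, the term $l=k$ of (12) contributes a number of valuation exactly $\nu(b_0)-k-1$. Each other term contributes valuation at least $\nu(b_0)-k$. Since $\nu(b_0)=\alpha(N')-1\le k$, the total has negative valuation, contrary to (11). Therefore

$$J\ge N'+N''-K-1\ge2N'-K\ge2N-9K. \qquad\square$$

The two lemmas give the bound for every rank.

**Theorem 3.3** *There is an absolute constant $c_0$ such that, if $1\le s\le n/2$ and $(n,s,m)$ has the tangent property, then*

$$m\ge2s(n-s)-c_0\,s\log n .$$

**Proof** First let $n=2N$, $r=\lfloor s/2\rfloor$ and $N\ge2r+1$. Take $\rho$ and $J$ from Theorem 2.5 and Lemma 3.1.

If $s=2r$, then (7) gives $J+\operatorname{ord}\rho\ge0$. Hence $M\ge4r(N-r)-O(s\log n)$, and $4r(N-r)=s(n-s)$.

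If $s=2r+1$, the number $K$ of Lemma 3.2 is at most $c_1s\log n$ for an absolute constant $c_1\ge1$. Provided that $N\ge4c_1s\log n$, that lemma gives

$$M\ge4r(N-r)+2N-O(s\log n)\ge s(n-s)-O(s\log n).$$

Since $m\ge2M-3$, the theorem holds in both situations.

Now let $n$ and $s$ be arbitrary. If $\lfloor n/2\rfloor\ge4c_1s\log n$, apply the above to $(2\lfloor n/2\rfloor,s,m)$. This changes the main term by at most $2s$.

Otherwise $n=O(s\log n)$, so a loss of $O(n)$ is acceptable. For $s\le3$ there is then nothing to prove. For $s\ge4$, put $r=\lfloor s/2\rfloor-1$ and $N=r+\lfloor(n-s)/2\rfloor$. Then $N\ge2r+1$, and $(2N,2r,m)$ inherits the tangent property. The even case yields

$$m\ge2(s-3)(n-s-1)-O(s\log n)\ge2s(n-s)-O(s\log n). \qquad\square$$

The derivative of an immersion supplies maps $\phi_P$ as in Definition 2.1. With Whitney's immersion theorem, we obtain the following.

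**Corollary 3.4** *For $1\le s\le n/2$, the least dimension of a Euclidean space in which the Grassmannian of $s$-planes in $\mathbb R^n$ immerses lies between $2s(n-s)-c_0s\log n$ and $2s(n-s)$.*

## 4 Exact Recovery

We return to problems (1) and (2). The main theorem follows at once from Lemma 2.2 and Theorem 3.3.

**Theorem 4.1** *Let $1\le s\le n/2$. If $\mathcal A:\mathbb S^n\to\mathbb R^m$ is $s$-injective, and in particular if it is $s$-semigood, then*

$$m\ge2s(n-s)-c_0\,s\log n .$$

To see that this is also sharp for program (2), we include an elementary construction. It adapts the antidiagonal inertia argument of [3, 12].

**Proposition 4.2** *For $1\le s\le n/2$ there is an $s$-semigood transformation with $m=2s(n-s)+s$.*

**Proof** Identify $Z\in\mathbb S^n$ with the symmetric polynomial $Z(x,y)=\sum_{0\le i,j<n}Z_{ij}x^iy^j$. Choose a surjective $\mathcal A$ whose kernel consists of the polynomials divisible by $\prod_{l=1}^{2s}(xy-2^l)$. This kernel has dimension $\binom{n-2s+1}2$, so $m=2s(n-s)+s$.

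Let $W\succeq0$ have rank at most $s$, and let $X\ne W$ be feasible for (2) with $b=\mathcal AW$. Then $Z=X-W$ is a nonzero element of the kernel with at most $s$ negative eigenvalues. Let $L$ be the least nonnegative integer for which $Z$ does not vanish identically on the curve $xy=2^{2s-L}$. We have $L\ge2s$.

Put $z_j=2^{s-j}e^{\mathrm i\theta}$ for $0\le j\le L$. The Hermitian matrix $(Z(z_j,\bar z_k))_{j,k}$ has at most $s$ negative eigenvalues. Its entries vanish for $j+k<L$, and for all but finitely many $\theta\in[0,2\pi)$ those with $j+k=L$ are nonzero. Shrinking the remaining entries to zero does not change the determinant, so the matrix has the inertia of its antidiagonal part. This forces $L=2s$ and a positive middle entry. Thus $Z(e^{\mathrm i\theta},e^{-\mathrm i\theta})>0$ for almost all $\theta$. Averaging over $\theta$ gives $\operatorname{tr}Z>0$, so $W$ is the unique solution of (2). □

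Theorem 4.1 and Proposition 4.2 prove (3). The same method applies to matrices with no symmetry or sign constraint. In that setting the dimension count $2s(n_1+n_2-2s)$ is attained by generic measurements, as in [6].

**Theorem 4.3** *Let $s\ge1$ and $2s\le\min(n_1,n_2)$. If a linear map $\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ is injective on the matrices of rank at most $s$, then*

$$m\ge2s(n_1+n_2-2s)-O\big(s\log(n_1+n_2)\big).$$

**Proof** The kernel contains no nonzero matrix of rank at most $2s$. If $n_1\le2s+1$, restriction to the matrices supported on $2s$ rows gives $m\ge2sn_2$, which suffices. The case $n_2\le2s+1$ is symmetric. After deleting at most one row and one column, we may therefore assume $n_1=2N_1$ and $n_2=2N_2$ with $N_1,N_2\ge s+1$.

Repeat the proof of Theorem 2.5 with $r=s$, unit vectors $z_i\in\mathbb C^{n_1}$, and a unit vector $(y_1,\dots,y_s)\in(\mathbb C^{n_2})^s$. Use only the first two rows of the table. Where these functions vanish, $f=\sum_i\operatorname{Re}(z_iy_i^*)$ is nonzero and has rank at most $2s$, so $\mathcal Af\ne0$.

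By (4), $(x-w)^2\sim c-p$, and $[2](x)$ divides $p(c-p)(p-u^2)(p-v^2)$. With $M=\lceil m/2\rceil$, we obtain in $D[[p_1,\dots,p_s]]$ the relation

$$w^M\Delta(p)\prod_ip_i(c-p_i)(p_i-u^2)(p_i-v^2)\in\Big(p_1^{N_1},\dots,p_s^{N_1},\ \prod_i(c-p_i)^{N_2}\Big).$$

Extend the coefficients to the discrete valuation ring $D_{(w)}$. There $u$ and $v$ are units and $2\sim w$, so the factors $p_i-u^2$ and $p_i-v^2$ can be dropped. Divide by $\prod_ip_i^{N_1}(c-p_i)^{N_2}$ and take the residue at the origin. After rescaling each $p_i$ by $c$, this gives

$$w^Mc^{-s(N_1+N_2-s-2)}\,s!\,\det(h_{N_1-2-i-j})_{0\le i,j<s}\in D_{(w)}, \tag{13}$$

where $h_j$ is the coefficient of $\xi^j$ in $(1-\xi)^{1-N_2}$.

Put $k=N_1-s-1$ and $l=N_2-s-1$. By the Jacobi–Trudi identity and MacMahon's formula for plane partitions in a box [18, Chapter 7], the determinant in (13) equals

$$\pm\prod_{i=0}^{s-1}\frac{i!\,(i+k+l)!}{(i+k)!\,(i+l)!}.$$

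Its 2-adic valuation is at most $\sum_{i<s}(\alpha(i+k)+\alpha(i+l))=O(s\log(n_1+n_2))$. Taking valuations in (13) gives $M\ge s(n_1+n_2-2s)-O(s\log(n_1+n_2))$, and $m\ge2M-1$ completes the proof. □

## 5 Conclusion

For all $1\le s\le n/2$, the least number of measurements for real semidefinite recovery of rank at most $s$ is within $O(s\log n)$ of $2s(n-s)$. This holds both for arbitrary recovery methods and for the semidefinite program (2). The dimension count is accurate to the corresponding order for general real matrices, and so is Whitney's bound for immersions of real Grassmannians. We have not determined the exact values of $m_{\rm inj}(n,s)$ and $m_{\rm sg}(n,s)$. In particular, we do not know whether they can differ, or whether linear measurements can achieve a saving of order $s\log n$.
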